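\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Nonuniform Monte Carlo Optimistic Policy Iteration:\\
Thresholds for Nonconvergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen~\cite{Chen2026} showed by a computer-assisted proof that Monte Carlo
optimistic policy iteration with a scalar stepsize and fixed nonuniform state
sampling can fail to converge. In that example the discount factor is $0.95$
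and the sampling probabilities differ by a factor of $40$. We locate the onset
of this failure. Counterexamples exist if and only if the discount factor
$\alpha$ exceeds $1/2$. As $\alpha\to1$, the infimum of the sampling ratios
that permit one is $1+(1-\alpha)^{1+o(1)}$. Every sampling distribution taking
at least three distinct values admits a two-action counterexample, whereas the
recursion always converges on two states. In each counterexample the failure
probability is at least $1-C\sum_t\gamma_t^2$ on an open set of initial
conditions, where $\gamma_t$ are the stepsizes. No proof uses a computer.
\end{abstract}

\section{Introduction}

Monte Carlo optimistic policy iteration (MC-OPI) keeps an estimate $J_t$ of the
optimal cost of a Markov decision process (MDP). It draws a state $I_t$ from a
fixed distribution $q$, simulates a return $R_t$ from that state under a policy
greedy for $J_t$, and sets
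\begin{equation}\label{eq:rec}
 J_{t+1}=J_t+\gamma_te_{I_t}\bigl(R_t-J_t(I_t)\bigr).
\end{equation}
For uniform $q$ this converges, by Tsitsiklis~\cite{Tsitsiklis2002}. For
$q=(0.02,0.18,0.80)$ and discount factor $\alpha=0.95$, Chen~\cite{Chen2026}
certified a three-state MDP on which it fails to converge with positive
probability.

A single example does not show how far the failure extends. It could require
heavily skewed sampling, or a discount factor close to one. We show that either
requirement can be dropped, and we prove convergence theorems that limit how
much further one can go. Skewness is measured by
\[
 \sigma(q)=\frac{\max_iq_i}{\min_iq_i}.
\]

\paragraph{Contributions.}
We determine the exact set of discount factors at which \eqref{eq:rec} can
fail, namely $(1/2,1)$. We show that skewness $1+O(1-\alpha)$ suffices for
failure as $\alpha\to1$, and that this order is optimal up to a factor
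$\log^2(1/(1-\alpha))$. Finally, we give a two-action counterexample for every
$q$ with at least three distinct values. This covers an open dense set of
distributions on any $n\ge3$ states, and we show that three states are
necessary.

\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:lit}, and
Sections~\ref{sec:model} and~\ref{sec:main} give the definitions and results.
Section~\ref{sec:summary} outlines three constructions, which are verified in
the appendices. Section~\ref{sec:lift} transfers them to the stochastic
recursion. The convergence statements are proved in Section~\ref{sec:conv}, and
Section~\ref{sec:disc} records what remains open.

\section{Literature review and relation to prior work}\label{sec:lit}

\paragraph{Fixed nonuniform sampling.}
The closest work is \cite{Chen2026}, whose main theorem we strengthen. That
paper also sketches an argument for convergence when $\sigma(q)<1/\alpha$. We
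do not rely on the sketch, for a reason given in Section~\ref{sec:disc}.
Liu~\cite{Liu2021} proves convergence when the stepsizes are normalized by the
sampling frequencies. Liu also reports two-state simulations of the
unnormalized recursion in which convergence was not observed. By
Theorem~\ref{thm:states} below, such behavior is transient.

\paragraph{Action-value schemes and the discount factor $1/2$.}
Delattre and Fournier~\cite{DF} prove convergence of a broad class of
action-value algorithms for $\alpha<1/2$, and leave $\alpha=1/2$ open. Our
proof for $\alpha\le1/2$ starts from the state-value form of their
$\alpha/(1-\alpha)$ estimate, so only its endpoint argument is new. They also
give a counterexample for each $\alpha>1/2$, based on
\cite[Example~5.12]{BT}. It is obtained by designing the parameters of a scheme
that allows history-dependent starting laws and component-dependent stepsizes.
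The counterexamples of Oliviers and Vinnicombe~\cite{OVb} use starting laws
that depend on the current estimate. Neither freedom is available in
\eqref{eq:rec}. On the positive side, \cite{OVa} proves convergence when the
actions within each state are updated uniformly, by showing that the mean field
improves the policy monotonically. That observation suggested the comparison
with the past in Section~\ref{sec:mild}.

\paragraph{Stochastic approximation and oscillators.}
We pass to a differential inclusion in the manner of Bena\"im, Hofbauer and
Sorin~\cite{BHS}. Trapping on a small-noise event is also a known technique
\cite{FR,Chen2026}. We prove the versions that we need. The constructions borrow
the costly self-loop of \cite[Examples~5.11 and~5.12]{BT} and two classical
mechanisms: oscillation under relay feedback~\cite{Astrom}, and a pulse
circulating in a ring of excitable cells~\cite{WR}.

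\section{The recursion and its mean field}\label{sec:model}

An MDP has states $1,\dots,n$, finitely many actions, costs $g(i,a)$,
transition probabilities $P(i,a,j)$, and a discount factor $0<\alpha<1$. For a
deterministic stationary policy $\mu$, put
\[
 T_\mu J=g_\mu+\alpha P_\mu J,\qquad
 J^\mu=(I-\alpha P_\mu)^{-1}g_\mu,\qquad TJ=\min_\mu T_\mu J.
\]
The optimal cost $J^*$ is the fixed point of $T$. If $\mu$ is greedy for $J$,
meaning that $T_\mu J=TJ$, then
\begin{equation}\label{eq:res}
 TJ-J=(I-\alpha P_\mu)(J^\mu-J).
\end{equation}
The \emph{selected} policy $\mu(J)$ takes the lowest-numbered greedy action in
each state, and $\mu_t=\mu(J_t)$. Norms are maximum norms. Vector inequalities
are coordinatewise, and a scalar in a vector expression stands for that
multiple of $\one$.

\subsection{Sampling model}\label{sec:sampling}

Let $\mathcal F_t$ be the history before update $t$, and let
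$G_{\max}=\max|g(i,a)|$. We assume
\[
 \Prob(I_t=i\mid\mathcal F_t)=q_i>0,\qquad
 \E[R_t\mid\mathcal F_t,I_t]=J^{\mu_t}(I_t),\qquad
 |R_t|\le\frac{G_{\max}}{1-\alpha}.
\]
Both the full discounted return and the geometric-horizon estimator of
\cite{Chen2026} qualify. The stepsizes are deterministic, with
$0<\gamma_t\le1$, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. With
$D=\diag(q)$, the recursion reads
\begin{equation}\label{eq:sa}
 J_{t+1}=J_t+\gamma_t\bigl(D(J^{\mu_t}-J_t)+M_{t+1}\bigr),\qquad
 \E[M_{t+1}\mid\mathcal F_t]=0.
\end{equation}
If $B\ge\max\{\|J_0\|,G_{\max}/(1-\alpha)\}$, then $\|J_t\|\le B$ and
$\|M_{t+1}\|\le4B$. We write $s_t=\sum_{k<t}\gamma_k$.

\subsection{Solutions and perturbed paths}

Let $G(x)$ be the set of policies that are selected somewhere in every
neighborhood of $x$. All of them are greedy for $x$. A \emph{solution} is a
locally Lipschitz function $x(s)$ such that, almost everywhere,
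\begin{equation}\label{eq:DI}
 \dot x=D(V-x),\qquad V(s)\in\co\{J^\mu:\mu\in G(x(s))\}.
\end{equation}
An \emph{$\eta$-path} instead satisfies $\dot x=D(J^{\nu(s)}-x)$, where $\nu$
is measurable and $\nu(s)$ is selected at some point within distance $\eta$ of
$x(s)$. Multiplying $D$ by a positive constant only changes the unit of time.
We may therefore describe $q$ by unnormalized \emph{rates}.

\begin{lemma}[Passage to the limit]\label{lem:closure}
Let measurable functions $x_k$ converge locally uniformly on an interval to a
continuous function $x$. Let $\nu_k$ be measurable, with $\nu_k(s)$ selected at
a point within $\eta_k\to0$ of $x_k(s)$. Suppose that, for all $s'<s$,
\[
 x_k(s)-x_k(s')-\int_{s'}^sD\bigl(J^{\nu_k(r)}-x_k(r)\bigr)\,dr\to0.
\]
Then $x$ is a solution, and $V$ is a weak-$*$ limit of a subsequence of
$J^{\nu_k}$.
\end{lemma}

\begin{proof}
Along a subsequence, the indicators of $\{\nu_k=\mu\}$ converge weak-$*$ to
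weights $\lambda_\mu\ge0$ with sum one. Then $\dot x=D(V-x)$ with
$V=\sum_\mu\lambda_\mu J^\mu$. The set $\{s:\mu\notin G(x(s))\}$ is open, and
on each of its compact subsets $\nu_k\ne\mu$ for large $k$. Hence
$\lambda_\mu=0$ almost everywhere on that set.
\end{proof}

\section{Main results}\label{sec:main}

Consider a pair consisting of an MDP and a distribution $q$. Its mean field
\emph{oscillates robustly} if there are $x^0\in\R^n$ and $\eta,d>0$ such that
every $\eta$-path from $x^0$ satisfies $\diam x([s,\infty))\ge d$ for all
$s\ge0$.

\begin{proposition}[Three oscillating families]\label{prop:osc}
There are absolute constants $N$ and $c_0$ such that, in each of the following
cases, some two-action MDP with discount factor $\alpha$ has a robustly
oscillating mean field.
\begin{enumerate}[label=(\roman*)]
\item The distribution $q$ is given and takes at least three distinct values,
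and $\alpha$ is sufficiently close to one.
\item There are $N$ states of rate $1$ and $N$ states of rate $\sigma$, where
$1+c_0(1-\alpha)\le\sigma\le2$.
\item The discount factor $\alpha\in(1/2,1)$ is given, and $n$ and $q$ are
chosen suitably.
\end{enumerate}
\end{proposition}

Call a pair \emph{convergent} if $J_t\to J^*$ almost surely for every $J_0$.
Call it \emph{oscillatory} if there are a nonempty open set $\mathcal U$ and a
constant $C$ such that
\begin{equation}\label{eq:prob}
 \Prob(J_t\text{ has no limit})\ge1-C\sum_t\gamma_t^2
 \qquad\text{for all }J_0\in\mathcal U.
\end{equation}
Both properties are required for all stepsizes and returns allowed in
Section~\ref{sec:sampling}. For the stepsizes $1/(t+t_0)$ of \cite{Chen2026},
the bound in \eqref{eq:prob} tends to one as $t_0\to\infty$.

\begin{theorem}[Exact discount threshold]\label{thm:discount}
\leavevmode
\begin{enumerate}[label=(\alph*)]
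\item For every $\alpha>1/2$ there is an oscillatory pair with two actions.
\item Every pair with $\alpha\le1/2$ is convergent.
\end{enumerate}
\end{theorem}

Let $\sigma^*(\alpha)$ be the infimum of $\sigma(q)$ over all pairs with
discount factor $\alpha$ that are not convergent.

\begin{theorem}[Critical skewness]\label{thm:skew}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $1+c_0(1-\alpha)\le\sigma\le2$, there is an oscillatory pair with
discount factor $\alpha$, $2N$ states, two actions, and $\sigma(q)=\sigma$.
\item Every pair with
$\displaystyle\sigma(q)\le1+\frac{1-\alpha}{5\log^2(e/(1-\alpha))}$ is
convergent.
\end{enumerate}
Consequently, $\sigma^*(\alpha)=1+(1-\alpha)^{1+o(1)}$ as $\alpha\to1$.
\end{theorem}

\begin{theorem}[Generic sampling and the number of states]\label{thm:states}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $q$ take at least three distinct values. For every $\alpha$
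sufficiently close to one, some two-action MDP forms an oscillatory pair
with $q$.
\item Every pair with at most two states is convergent.
\end{enumerate}
\end{theorem}

Parts (a) are deduced from Proposition~\ref{prop:osc} in
Section~\ref{sec:lift}. Parts (b) are proved in Section~\ref{sec:conv}.

\section{Construction summary}\label{sec:summary}

In every construction action $0$ is free and action $1$ has positive cost, so
$J^*=0$. We give several states identical costs and transitions. Such states
select the same action and have the same true value. Their estimates track that
value at different rates, and the differences between the estimates drive the
policy switches.

\paragraph{The relay (Appendix~\ref{app:relay}).}
All states are identical. Action $1$ leads to a state of intermediate rate, and
action $0$ leads to a mixture of a slower and a faster state. After a switch,
the faster estimate reinforces it and the slower estimate eventually reverses
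it. This proves Proposition~\ref{prop:osc}(i).

\paragraph{The ring (Appendix~\ref{app:ring}).}
A cell consists of a slow and a fast state. It takes action $1$ while the fast
estimate leads the slow one by a margin of order $1-\alpha$. A rise in value
creates a lead of order $\sigma-1$. Each cell passes a small part of its value
to the next, and a pulse travels around the ring forever. This proves (ii).

\paragraph{The amplifier (Appendix~\ref{app:amp}).}
Suppose that a state has estimate near $0$ and that its free action leads to a
state with estimate $v$. It then accepts a self-loop of cost almost $\alpha v$,
whose true value is almost $\alpha v/(1-\alpha)$. This is a gain exactly when
$\alpha>1/2$. A long chain of such stages turns a weak signal from a slow clock
into a pulse of height one, which restarts the clock. This proves (iii).

\section{Stochastic lift}\label{sec:lift}

\begin{proposition}\label{prop:lift}
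A pair whose mean field oscillates robustly is oscillatory.
\end{proposition}

\begin{proof}
Decrease $\eta$ so that $\eta<d/4$. Let $\mathcal U$ be the open ball of radius
$\eta/2$ about $x^0$, and choose one bound $B$ valid for all
$J_0\in\mathcal U$. Define a random path by
\[
 x(0)=x^0,\qquad \dot x=D(J^{\mu_t}-x)\quad\text{on }[s_t,s_{t+1}).
\]
Then $\|x\|\le B$. Since $|1-e^{-y}-y|\le y^2/2$ for $y\ge0$, the error
$E_t=J_t-x(s_t)$ satisfies
\[
 E_{t+1}=(I-\gamma_tD)E_t+\gamma_tM_{t+1}+\gamma_t^2b_t,\qquad\|b_t\|\le B.
\]
Put $\Delta=\sum_t\gamma_t^2$ and $Z=\sup_m\|\sum_{t\le m}\gamma_tM_{t+1}\|$.
When the error recursion is unrolled, the weights
$\prod_{k<l<t}(1-\gamma_lq_i)$ lie in $[0,1]$ and are nondecreasing in $k$.
Summation by parts gives $\|E_t\|\le\|E_0\|+2Z+B\Delta$. Therefore
\[
 \|J_t-x(s)\|\le\eta/2+2Z+B\Delta+2B\sqrt\Delta
 \qquad(s_t\le s\le s_{t+1}).
\]
By enlarging $C$, we need only treat stepsizes with
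$B\Delta+2B\sqrt\Delta\le\eta/4$. Doob's inequality in each coordinate gives
$\Prob(Z>\eta/8)\le1024\,nB^2\Delta/\eta^2$. On the complementary event $x$ is
an $\eta$-path, and every tail of $(J_t)$ has diameter at least $d-2\eta>0$.
\end{proof}

Together with Proposition~\ref{prop:osc}, this proves part (a) of each theorem.

\section{Convergence to the optimal value}\label{sec:conv}

We first apply the standard shaping transformation \cite{NHR}. Replace $g(i,a)$
by $g(i,a)+\alpha\sum_jP(i,a,j)J^*(j)-J^*(i)$, and subtract $J^*$ from $J_t$.
The greedy policies, equation \eqref{eq:sa}, and boundedness are preserved. We
may thus assume that $J^*=0$, that $g\ge0$, and that every state has an action
of cost zero. In particular,
\begin{equation}\label{eq:T}
 J^\mu\ge0,\qquad TJ\le\alpha\|J\|.
\end{equation}

The martingales $\sum_t\gamma_tM_{t+1}$ and $\sum_t\gamma_tP_{\mu_t}M_{t+1}$
are bounded in $L^2$, so they converge almost surely. Fix a sample path on
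which they do, and let $\bar J(s)=J_t$ for $s\in[s_t,s_{t+1})$. By
\eqref{eq:sa} and the Arzel\`a--Ascoli theorem, every sequence $t_k\to\infty$
has a subsequence along which $\bar J(s_{t_k}+\cdot)$ converges locally
uniformly on $\R$ to a bounded Lipschitz function $x$. We call $x$ a
\emph{limit path}. It is a solution by Lemma~\ref{lem:closure}, and hence
\begin{equation}\label{eq:past}
 x(s)=\int_0^\infty De^{-Dr}V(s-r)\,dr.
\end{equation}
Put $H=\limsup_t\|J_t\|$. Every limit path satisfies $0\le x\le H$, and some
limit path has $x_i(0)=H$ for some $i$. In each case below we must show that
$H=0$. We choose the unit of time so that the smallest rate is $1$ and the
largest is $\sigma=1+\delta$.

\subsection{Discount factors up to one half}

\begin{proof}[Proof of Theorem~\ref{thm:discount}(b)]
Suppose $H>0$, and let $\mu$ be greedy at a point $0\le x\le H$. By
\eqref{eq:T}, $g_\mu+\alpha P_\mu x\le\alpha H$. Therefore
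\[
 J^\mu\le\frac{\alpha H}{1-\alpha}\le H,\qquad
 J^\mu\le\alpha H+\alpha P_\mu(J^\mu-x).
\]
If $J^\mu(i)=H$, the second inequality gives a state $j$ with
$J^\mu(j)-x_j\ge H$. For this state, $J^\mu(j)=H$ and $x_j=0$.

Take a limit path with $x_i(0)=H$. Since $V\le H$, \eqref{eq:past} forces
$V_i(s)=H$ for almost every $s<0$. Choose such an $s$ at which \eqref{eq:DI}
holds, and a policy $\mu$ with positive weight in $V(s)$. Then $J^\mu(i)=H$, so
some $j$ has $x_j(s)=0$ and $V_j(s)>0$. Thus $\dot x_j(s)>0$ at a zero of the
nonnegative function $x_j$, which is impossible.
\end{proof}

\subsection{Mildly nonuniform sampling}\label{sec:mild}

\begin{proof}[Proof of Theorem~\ref{thm:skew}(b)]
Put $\varepsilon=1-\alpha$, $Y_t=J^{\mu_t}-J_t$, and
$a=\max\{0,\limsup_t\max_iY_t(i)\}$. We have
$J^{\mu_t}=TJ_t+\alpha P_{\mu_t}Y_t$. Taking weak limits shows that every limit
path has $V-x\le a$ and $V\le\alpha(H+a)$. By \eqref{eq:DI} and
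\eqref{eq:past},
\begin{equation}\label{eq:Ha}
 \dot x\le\sigma a,\qquad H\le a/\varepsilon.
\end{equation}
It suffices to exclude $a>0$.

\medskip\noindent\textbf{Step 1: a one-sided residual inequality.}
As in \cite{Tsitsiklis2002}, we use
\[
 TJ_{t+1}\le T_{\mu_t}J_{t+1}=TJ_t+\alpha P_{\mu_t}(J_{t+1}-J_t).
\]
Since $DY_t\le Y_t+\delta a+o(1)$, identity \eqref{eq:res} gives
\[
 \alpha P_{\mu_t}DY_t\le Y_t-(TJ_t-J_t)+\delta a+o(1).
\]
Sum over an interval of time and pass to a limit path. The noise terms vanish
because $\sum_t\gamma_tP_{\mu_t}M_{t+1}$ converges. With $X=Tx-x$, we obtain
$\frac{d}{ds}Tx\le D^{-1}\dot x-X+\delta a$ almost everywhere. Equivalently,
\begin{equation}\label{eq:oneside}
 \dot X+X\le\delta a-\Gamma\dot x,
\end{equation}
where $\Gamma=I-D^{-1}$ is diagonal with entries in $[0,\delta/\sigma]$.

\medskip\noindent\textbf{Step 2: comparison with the past.}
Choose times $t_k$ along which $\mu_{t_k}=\mu$ is constant and
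$Y_{t_k}(i)\to a$ for a fixed $i$. Let $x$ be a corresponding limit path, and
put
\[
 A=\alpha P_\mu,\quad Y=J^\mu-x(0),\quad U(s)=x(-s)-x(0),\quad
 \Psi=\int_0^\infty e^{-s}U(s)\,ds.
\]
Then $Y_i=a$. Since $\mu$ is greedy at $x(0)$ and $T\le T_\mu$,
\[
 X(0)=(I-A)Y,\qquad X(-s)\le(I-A)(Y-U(s)).
\]
By \eqref{eq:Ha}, $U'+\sigma a\ge0$. Hence
\[
 \max\Bigl\{0,\int_0^se^{-r}U'(r)\,dr\Bigr\}
 \le\int_0^\infty e^{-r}\bigl(U'(r)+\sigma a\bigr)\,dr=\Psi+\sigma a.
\]
Integrating \eqref{eq:oneside} over $[-s,0]$ gives
\[
 X(0)-e^{-s}X(-s)\le\delta a+\Gamma\int_0^se^{-r}U'(r)\,dr
 \le Z:=\delta(2a+\Psi/\sigma),
\]
and $Z\ge0$. Consequently, for all $s\ge0$,
\begin{equation}\label{eq:two}
 (I-A)\bigl[(1-e^{-s})Y+e^{-s}U(s)\bigr]\le Z,\qquad (I-A)Y\le Z.
\end{equation}
The second inequality is the limit of the first as $s\to\infty$.

\medskip\noindent\textbf{Step 3: summation along the policy.}
Let $z=\sum_{l\ge0}(A^lZ)_i$. The second inequality in \eqref{eq:two} gives
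$z\ge a>0$. Multiply the first inequality by $\sum_{l\ge k}A^l$ and the second
by $(1-e^{-s})\sum_{l<k}A^l$, and add. In coordinate $i$ this yields
\[
 (1-e^{-s})a+e^{-s}(A^kU(s))_i\le z\qquad(k\ge0,\ s\ge0).
\]
Also $U\le H\le z/\varepsilon$. Thus, for any $0<p\le1$,
\[
 e^{-s}(A^kU(s))_i\le z\min\{1,e^{-s}\alpha^k/\varepsilon\}
 \le z\,(e^{-s}\alpha^k/\varepsilon)^p.
\]
Insert this into the definition of $z$, and use $1-\alpha^p\ge p\varepsilon$:
\[
 z=\frac{2\delta a}{\varepsilon}
  +\frac\delta\sigma\sum_{k\ge0}\int_0^\infty e^{-s}(A^kU(s))_i\,ds
 \le\frac{\delta z}{\varepsilon}\Bigl(2+\frac{\varepsilon^{-p}}{p^2}\Bigr).
\]
Take $p=1/\log(e/\varepsilon)$. Then $\varepsilon^{-p}<e$, so the last
parenthesis is less than $5\log^2(e/\varepsilon)$. The hypothesis on $\delta$
gives $z<z$, a contradiction.
\end{proof}

\subsection{Two states}

\begin{proof}[Proof of Theorem~\ref{thm:states}(b)]
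One state is covered by Theorem~\ref{thm:skew}(b). Let states $1$ and $2$ have
rates $1$ and $\sigma$. Along a limit path, put $X=Tx-x$, $Y=V-x$ and
$u=x_2-x_1$. For a greedy $\mu$, write $Y^\mu=J^\mu-x$. By \eqref{eq:res},
\begin{align*}
 X_1&=(1-\alpha)Y_1^\mu-\alpha P_\mu(1,2)(Y^\mu_2-Y^\mu_1),\\
 X_2-X_1&=\bigl[1-\alpha P_\mu(2,2)+\alpha P_\mu(1,2)\bigr](Y^\mu_2-Y^\mu_1).
\end{align*}
The second line shows that all the differences $Y_2^\mu-Y_1^\mu$ have the same
sign. Averaging the first line therefore gives
\begin{equation}\label{eq:X1}
 X_1=(1-\alpha)Y_1-\alpha p(Y_2-Y_1)=c(p)\dot x_1-\frac{\alpha p}{\sigma}\dot u,
\end{equation}
where $p=p(s)$ is a convex combination of the numbers $P_\mu(1,2)$ for greedy
$\mu$, and $c(p)=1-\alpha+\alpha p(1-1/\sigma)\in[1-\alpha,1]$.

The greedy actions depend only on $u$. Outside a finite set of values of $u$,
we have $p=\pi(u)$ for a step function $\pi$. At almost every time at which $u$
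lies in that finite set, $\dot u=0$. Hence, almost everywhere,
\begin{equation}\label{eq:lyap}
 \frac{d}{ds}\Bigl(x_1-\int_0^u\frac{\alpha\pi(v)}{\sigma c(\pi(v))}\,dv\Bigr)
 =\frac{X_1}{c(p)}.
\end{equation}

Next we show that $X_1$ eventually keeps one sign. At almost every time,
$\frac{d}{ds}Tx=\alpha P_\mu\dot x$ for every greedy $\mu$, because the
nonnegative function $T_\mu x-Tx$ vanishes there. With \eqref{eq:X1}, this
gives $\dot X_1=-X_1+\alpha p\delta Y_2$. If $X_1\ge0$, then \eqref{eq:T}
implies
\begin{equation}\label{eq:X2}
 x_2=\|x\|,\qquad X_2\le-(1-\alpha)x_2,
\end{equation}
and so $Y_2\le X_1/(1-\alpha)$ by \eqref{eq:res}. Thus
$\dot X_1\le\delta X_1/(1-\alpha)$ wherever $X_1\ge0$. By Gr\"onwall's
inequality, once $X_1\le0$ it remains so.

The expression differentiated in \eqref{eq:lyap} is bounded. It follows that
$\int_0^\infty|X_1|\,ds<\infty$, and then $X_1\to0$ because $X_1$ is Lipschitz.
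A limit of forward translates of $x$ is again a limit path, now with
$X_1\equiv0$. On this path \eqref{eq:X2} and \eqref{eq:res} give $Y\le X\le0$,
so $\dot x_2\le-(1-\alpha)x_2$. Being bounded on $\R$, the path is zero. Hence
$\liminf_t\|J_t\|=0$.

Suppose $H>0$. Choose $0<\rho<H$ so small that only actions of cost zero are
greedy on $\{\|x\|\le\rho\}$. On this ball \eqref{eq:DI} reads $\dot x=-Dx$.
The sequence $\|J_t\|$ rises from below $\rho/2$ to above $\rho$ infinitely
often, and the durations of these passages in the time $s$ are bounded below.
Centering at their ends gives a limit path with $\|x(0)\|=\rho$ and
$\|x\|\le\rho$ on an interval ending at $0$. This contradicts $\dot x=-Dx$.
\end{proof}

\section{Discussion and future directions}\label{sec:disc}

The thresholds in the discount factor and in the number of states are exact.
They are separate statements: our examples with $\alpha$ near $1/2$ use many
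states. The bounds on the critical skewness still differ by a squared
logarithm, and the constants $N$ and $c_0$ are very large.

\paragraph{The condition $\sigma(q)<1/\alpha$.}
The sketch in \cite[Section~8]{Chen2026} bounds the error in the residual
recursion by a multiple of $\|TJ_t-J_t\|$. This works along an exact trajectory
$\dot x=D(J^{\mu(x)}-x)$, where the residual obeys an equation. For the
stochastic recursion, policy switches leave only an upper bound on the
residual, whereas the norm also involves its negative part. We have not been
able to complete the sketch. Theorem~\ref{thm:skew}(b) gives a full proof in a
smaller range. If the condition $\sigma(q)<1/\alpha$ is sufficient, then
Theorem~\ref{thm:skew}(a) is sharp up to the value of $c_0$.

\paragraph{Open problems.}
\begin{enumerate}[leftmargin=2em]
\item Can the logarithmic factor in Theorem~\ref{thm:skew}(b) be removed?
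\item Which distributions taking exactly two values admit a counterexample? In
particular, is there one when all but one of the $q_i$ are equal?
\item How many states does a counterexample need as $\alpha$ decreases to
$1/2$?
\end{enumerate}

\appendix

\section{A return criterion}

Notation introduced in an appendix is local to it.

\begin{lemma}\label{lem:return}
Assume $0\le J^\mu\le1$ for all $\mu$. Let $O$ be relatively open in $[0,1]^n$,
let $u$ be a linear functional, and suppose that
$\Sigma=\overline O\cap\{u=\vartheta\}$ is nonempty. Suppose that every
solution starting in $\Sigma$ has times $0<s'<s''$ with
\[
 x([s',s''])\subset O,\qquad u(x(s'))<\vartheta<u(x(s'')).
\]
Then the mean field oscillates robustly.
\end{lemma}

\begin{proof}
Solutions and $\eta$-paths from $\Sigma$ stay in $[0,1]^n$ and have a common
Lipschitz constant. We claim that, for some $\eta>0$, every $\eta$-path from
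$\Sigma$ moves a distance at least $\eta$ from its starting point and later
returns to $\Sigma$. Otherwise, choose a violating $(1/k)$-path $x_k$ for each
$k$. By Lemma~\ref{lem:closure}, a subsequence converges locally uniformly to a
solution $x$ from $\Sigma$. Take $s',s''$ for this solution. Since
$x(s')\ne x(0)$, we have $\|x_k(s')-x_k(0)\|\ge1/k$ for large $k$. Moreover,
during $[s',s'']$ the path $x_k$ stays in $O$ and crosses $\{u=\vartheta\}$.
This contradiction proves the claim.

Now apply the claim repeatedly from any $x^0\in\Sigma$. The durations of the
excursions are bounded below, so we may take $d=\eta$.
\end{proof}

\section{The relay: proof of Proposition~\ref{prop:osc}(i)}\label{app:relay}

Label the states so that $q_1<q_2<q_3$. Put $a=q_2-q_1$, $b=q_3-q_2$ and
$L=(\log4)/q_1$. Choose $p\in(0,1)$ so small that
\begin{equation}\label{eq:p}
 p(e^{aL}-1)<\tfrac12(1-p)(1-e^{-bL}).
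\end{equation}
In every state, action $0$ costs nothing and leads to states $1$ and $3$ with
probabilities $p$ and $1-p$. Action $1$ costs $1-\alpha$ and leads to state
$2$. Put
\[
 u(x)=px_1+(1-p)x_3-x_2,\qquad\vartheta=(1-\alpha)/\alpha.
\]
The selected policy has value $\one$ if $u>\vartheta$, and value $0$ otherwise.
Thus $\dot x=D(v\one-x)$, with $v=1$ above the plane $\{u=\vartheta\}$, $v=0$
below it, and $v\in[0,1]$ on it. Coordinates beyond the third have no effect.
We leave them unrestricted in $[0,1]$ and omit them from the notation.

For $y\in[1/2,1]^3$ with $u(y)=0$, let $f_y(s)=u(e^{-Ds}y)$. Then
\[
 e^{q_2s}f_y(s)=py_1(e^{as}-1)-(1-p)y_3(1-e^{-bs}).
\]
The right side is strictly convex, vanishes at $0$, is negative at $L$ by
\eqref{eq:p}, and tends to infinity. So $f_y'(0)<0$, and $f_y$ has exactly one
positive zero, which is simple and exceeds $L$.

Taking $y=\one$ gives $u(D\one)>0$. Hence $\dot u=v\,u(D\one)-u(Dx)$ increases
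with $v$. When a solution reaches the plane transversally from either side, all
values of $v$ therefore carry it across in the same direction.

Consider first the limiting level $\vartheta=0$, and start at $x\in[0,1/2]^3$
with $u(x)=0$. Along the arc with $v=1$ we have $u=-f_{\one-x}$. This arc
leaves the plane upward and returns transversally, after a time greater than
$L$, at a point $y\in[3/4,1]^3$. Along the next arc, with $v=0$, we have
$u=f_y$. It returns transversally at a point $x'\in[0,1/4]^3$. By compactness,
$-u(Dx')\ge2c$ for a constant $c>0$ independent of $x$. Define
\[
 O=\{x\in[0,1/2)^3:-u(Dx)>c\}.
\]
All these departures and crossings are transversal. By the implicit function
theorem and compactness, the two arcs persist for all small $\vartheta>0$ and
all $x\in[0,1/2]^3$ with $u(x)=\vartheta$, and they end in $O$. In particular,
$\Sigma=\overline O\cap\{u=\vartheta\}$ is nonempty. On $\Sigma$ we have
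$\dot u\ge c$ for every $v$. So every solution from $\Sigma$ follows the two
arcs and then crosses the plane upward inside $O$. Since $\vartheta\to0$ as
$\alpha\to1$, Lemma~\ref{lem:return} applies. \qed

\section{The ring: proof of Proposition~\ref{prop:osc}(ii)}\label{app:ring}

\subsection{Data}

Fix the absolute constants
\[
 \kappa=\tfrac1{100},\qquad\beta=\tfrac12\kappa e^{-20},\qquad
 \vartheta=2\kappa\beta,\qquad\omega=\tfrac12\kappa\beta,\qquad
 c_0=8/\vartheta.
\]
The number $N$ is fixed in Step~4 below. Let $\delta=\sigma-1$, so that
$c_0(1-\alpha)\le\delta\le1$, and put
\[
 \bar g=\frac{1-\alpha}{1-\beta},\qquad k=\frac{\beta\bar g}{\alpha},\qquad
 l=\frac{\bar g}{\alpha\delta\vartheta}.
\]
Then $k+l\le8(1-\alpha)/(\delta\vartheta)\le1$.

Cell $m\in\mathbb Z/N\mathbb Z$ consists of a state $S_m$ of rate $1$ and a
state $F_m$ of rate $\sigma$. Both have the following actions.
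\begin{itemize}
\item Action $0$ costs nothing and leads to $S_{m-1},F_m,S_m$ with
probabilities $k,\ l,\ 1-k-l$.
\item Action $1$ costs $\bar g$ and leads to $S_{m-1},S_m$ with probabilities
$k,\ 1-k$.
\end{itemize}
The name of a state also denotes its coordinate in $x$. Put
$\xi_m=(F_m-S_m)/\delta$. The action $\phi_m\in\{0,1\}$ selected in cell $m$
equals $1$ exactly when $\xi_m>\vartheta$. Since $1-\alpha+\alpha k=\bar g$,
the common value $V_m$ of the two states satisfies $V_m=\phi_m+\beta V_{m-1}$.

Make the invertible linear change of variables $y_m=S_m-\beta S_{m-1}$,
$w_m=\xi_m-\beta\xi_{m-1}$. Along an $\eta$-path,
\begin{equation}\label{eq:cell}
 \dot y_m=\phi_m-y_m,\qquad\dot w_m=\phi_m-y_m-\sigma w_m.
\end{equation}
With $h(r)=(e^{-r}-e^{-\sigma r})/\delta$, it follows that
\begin{equation}\label{eq:w}
 w_m(s+r)=w_m(s)e^{-\sigma r}-y_m(s)h(r)+\int_0^rh'(r-r')\phi_m(s+r')\,dr'.
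\end{equation}
We have $re^{-2r}\le h(r)\le re^{-r}$ for $r\ge0$. Also
$h'(r)=e^{-r}-\sigma h(r)\ge e^{-r}(1-2r)>0.4$ for $0\le r\le1/5$.

Take $\eta=\delta\beta^2/2$. Let $x^0$ have $w_0=\kappa$ and all other new
coordinates zero, and consider any $\eta$-path from $x^0$. By \eqref{eq:cell},
$0\le y_m\le1$ and $|w_m|\le1$, so $|\xi_m|\le2$. Hence $\xi_m$ is within
$2\beta^2$ of $w_m+\beta w_{m-1}$. The value of $\xi_m$ used to select the
action differs from the true one by at most $\beta^2$. Since $\omega>3\beta^2$,
we obtain three rules:
\begin{enumerate}[label=(R\arabic*),leftmargin=4em]
\item if $w_m\ge2\beta$, then $\phi_m=1$;
\item if $w_{m-1}\ge3\kappa$ and $w_m\ge-\omega$, then $\phi_m=1$;
\item if $w_{m-1}\le\kappa$ and $w_m\le\omega$, then $\phi_m=0$.
\end{enumerate}
Say that cell $m$ \emph{fires} when $w_m=\kappa$ and $y_m\le1/4$. Say that it
is \emph{at rest} when $y_m\le\omega/2$ and $|w_m|\le\omega/2$.

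\subsection{Circulation of the pulse}

\noindent\textbf{Step 1: the pulse.}
Suppose cell $m$ fires at time $s$. While $\phi_m=1$,
\[
 w_m(s+r)=\kappa e^{-\sigma r}+(1-y_m(s))h(r).
\]
This exceeds $2\beta$ for $0\le r\le10$, so (R1) keeps $\phi_m=1$ on
$[s,s+10]$. For $1/10\le r\le1/5$ we get
$w_m(s+r)\ge\frac3{40}e^{-2/5}>3\kappa$. At time $s+10$,
\begin{equation}\label{eq:spent}
 y_m\ge1-e^{-10},\qquad 1-y_m+w_m\le(11+\kappa)e^{-10}<\kappa.
\end{equation}

\medskip\noindent\textbf{Step 2: propagation.}
Suppose in addition that cell $m+1$ is at rest at time $s$. By \eqref{eq:w} and
the positivity of $h'$, we have $w_{m+1}\ge-\omega$ on $[s,s+1/5]$. By (R2),
$\phi_{m+1}=1$ on $[s+1/10,s+1/5]$. Hence
$w_{m+1}(s+1/5)\ge0.04-\omega>\kappa$. Let $s'$ be the first time after $s$ at
which $w_{m+1}=\kappa$. Since $|\dot w_{m+1}|\le3$ and $\dot y_{m+1}\le1$, we
have $\kappa/4\le s'-s\le1/5$, and cell $m+1$ fires at $s'$.

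\medskip\noindent\textbf{Step 3: recovery.}
Suppose cell $m$ fires at time $s$, and $w_{m-1}\le\kappa$ on $[s+10,s^*]$. We
claim that $w_m\le\kappa$ on this interval, and that cell $m$ is at rest on
$[s+L,s^*]$ for an absolute constant $L\ge10$.

The quantity $1-y_m+w_m$ dominates $w_m$ and has derivative $-\sigma w_m$. By
\eqref{eq:spent}, $w_m$ therefore stays below $\kappa$ until it is at most
$\omega/2$, and this takes time at most $2\kappa/\omega$. By (R3),
$\dot w_m<0$ whenever $0<w_m\le\omega$. So from then until $s^*$ we have
$w_m\le\omega/2$ and $\phi_m=0$. After a further time $r$, both $y_m$ and
$|w_m|$ are at most $(1+r)e^{-r}$. This proves the claim.

\medskip\noindent\textbf{Step 4: induction.}
Fix $N$ with $(N-1)\kappa/4\ge L$. We construct times
$0=\tau_0<\tau_1<\cdots$, with gaps at least $\kappa/4$, such that cell $j$
(modulo $N$) fires at $\tau_j$ and
\begin{equation}\label{eq:ind}
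 w_j\le\kappa\quad\text{on}\quad
 \begin{cases}[0,\tau_j],&j<N,\\ [\tau_{j-N}+10,\tau_j],&j\ge N.\end{cases}
\end{equation}
This holds for $j=0$. Assume it up to $j$. If $j+1<N$, then (R3) keeps
$y_{j+1}=w_{j+1}=0$ until $\tau_j$. If $j+1\ge N$, then \eqref{eq:ind} allows
us to apply Step~3 to cell $j+1$, with $s=\tau_{j+1-N}$ and
$s^*=\tau_j\ge s+L$. In both cases cell $j+1$ is at rest at $\tau_j$ and has
satisfied its bound in \eqref{eq:ind} up to that time. Step~2 supplies
$\tau_{j+1}$ and extends the bound to it.

Thus $y_0\le\omega/2$ and $y_0\ge1-e^{-10}$ both occur at arbitrarily large
times. Since $y_0=S_0-\beta S_{-1}$, the mean field oscillates robustly with
$d=1/4$. \qed

\section{The amplifier: proof of Proposition~\ref{prop:osc}(iii)}\label{app:amp}

\subsection{Data}

Let $\theta=(1-\alpha)/\alpha<1$. Choose $b$ with $\max\{\alpha,\theta\}<b<1$,
and put $\lambda=b/\theta>1$. Choose $m>0$ so small that
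\begin{equation}\label{eq:m}
 b+(1+3\lambda)m<1,\qquad\alpha+3m<b,\qquad2m<\theta.
\end{equation}
Since $\alpha>1/2$, also $1-\alpha+3m<b$. Put $L=2+\log(1/m)$ and
$p=m/(50L)<1/20$. A small rate $r$, a large integer $K$, and a large rate
$\rho$ will be chosen in that order. Write $v_j=\lambda^{j-K}$ for
$1\le j\le K$.

The states are $F_0,\dots,F_K$ of rate $\rho$, $S_1,\dots,S_K$ of rate $1$, and
$C_1,C_2,C_3$ of rates $r,2r,3r$. \emph{Stage} $j\ge1$ consists of $F_j$ and
$S_j$, and stage $K$ also contains the \emph{clock} states $C_1,C_2,C_3$. The
state $F_0$ is the \emph{gate}.
\begin{itemize}
\item In stage $j$, action $0$ costs nothing and leads to $F_{j-1}$. Action $1$
costs $(1-\alpha)v_j$ and leads to $S_j$.
\item At the gate, action $0$ costs nothing and leads to $C_1,C_3$ with
probabilities $p,\ 1-p$. Action $1$ costs $3v_1$ and leads to $C_2$.
\end{itemize}
We will have $3v_1\le1-\alpha$, so all policy values lie in $[0,1]$.

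Names of states again denote coordinates. A stage or the gate is \emph{on} when
it selects action $1$, and \emph{off} otherwise. Let $V_j$ be the value of
$F_j$, which is shared by all states of its stage. Stage $j$ is on exactly when
\[
 F_{j-1}-S_j>\theta v_j,
\]
and $\theta v_j=bv_{j-1}$ for $j\ge2$. Its value is $v_j$ when on and
$\alpha V_{j-1}$ when off. The value of the gate is $3v_1+\alpha V_K$ when on
and $\alpha V_K$ when off.

Put $c_k=C_k/(kr)$ and
\[
 u=pc_1-2c_2+3(1-p)c_3,\qquad W=-pc_1+4c_2-9(1-p)c_3.
\]
The gate is on exactly when $u>\vartheta:=3v_1/(\alpha r)$. Along a solution,
\begin{equation}\label{eq:clock}
 \dot c_k=V_K-krc_k,\qquad\dot u=(1-2p)V_K+rW.
\end{equation}

\subsection{Choice of the remaining constants}

Let $\mathcal Y=\{ay:m/2\le a\le L,\ y\in[0.9,1.1]^3\}$. If the clock starts at
$y\in\mathcal Y$ with input $V_K=0$, then
\[
 u=z\bigl(py_1-2y_2z+3(1-p)y_3z^2\bigr),\qquad z=e^{-rs}.
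\]
The quadratic factor is positive at $z=1$ and $z=0$, and negative at $z=1/2$
and $z=p$. So $u$ crosses zero exactly twice, first downward and then upward.
The crossings are transversal and more than $(\log10)/r>2/r$ apart. At the
second one, $c_k\le1.1Lp<m/40$. By compactness, $W\ge2w$ there, for a constant
$w>0$ independent of $y$ and $r$.

Choose $r$ so small that $e^{-3rL}\ge0.9$ and $e^{1-1/r}<m$. Require also that
$W$ stay positive on $[0,L]$ whenever the clock has zero input and starts in
$[0,m/40]^3$ with $W\ge w$.

An input $0\le V_K\le v_1$ changes $c$ by at most $v_1/r$ and $\dot c$ by at
most $v_1$. Both $v_1$ and $\vartheta$ tend to zero as $K\to\infty$. We can
therefore fix $K\ge2$ with $3v_1\le1-\alpha$, $\alpha^K\le m$, and the
following property.
\begin{enumerate}[label=(P),leftmargin=3em]
\item If the clock starts in $\mathcal Y$ and its input lies in $[0,v_1]$, then
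the first two visits of $u$ to the level $\vartheta$ are a transversal downward
crossing and a transversal upward crossing. They are at least $1/r$ apart. At
the second, $W>w$ and $c_k<m/40$ for all $k$.
\end{enumerate}

Finally, put $\tau=mv_1/(K+2)$, and choose $\rho$ with $e^{-\rho\tau}\le mv_1$.
In $[0,1]^n$ we then have the following \emph{tracking rule}. If $V_j\le v$
during an interval of length $\tau$, then $F_j\le v+mv_1$ at its end. If
$V_j\ge v$ during the interval, then $F_j\ge v-mv_1$ at its end. Note also that
$|\dot S_j|\le1$.

\subsection{One cycle}

We apply Lemma~\ref{lem:return} with
\[
 O=\{x\in[0,1]^n:\ S_j<mv_j\text{ for all }j,\ \
 c_k<m/40\text{ for all }k,\ \ W>w\}.
\]
The set $\Sigma$ is nonempty by (P). Consider any solution starting in
$\Sigma$. Every bound on values below holds for each policy in $G(x(s))$, and
hence for the convex combination in \eqref{eq:DI}.

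\medskip\noindent\textbf{Step 1: the gate turns on.}
With zero input, $u$ would increase strictly on $[0,L]$. The nonnegative input
$V_K$ adds its convolution with
\[
 pe^{-rs}-2e^{-2rs}+3(1-p)e^{-3rs},
\]
which is positive on $[0,L]$. So $u>\vartheta$ on $(0,L]$. Let
$s_-\in(L,\infty]$ be the first positive time at which $u=\vartheta$.

\medskip\noindent\textbf{Step 2: the chain produces a pulse.}
On $(0,s_-)$ we have $V_0\ge3v_1$, so $F_0\ge(3-m)v_1$ on $[\tau,s_-]$. Also
$S_j(\tau)\le2mv_j$ for all $j$. On $[\tau,s_-]$, as long as $S_1\le v_1$, we
have $F_0-S_1>\theta v_1$ and hence $V_1=v_1$. Thus $S_1$ cannot reach $v_1$,
and stage $1$ is on throughout $[\tau,s_-]$. On this interval $V_j\le v_j$ for
all $j\ge1$, by induction on $j$. It follows that $S_j\le v_j$ there, and that
$S_j\le3mv_j$ on $[\tau,m]$.

Suppose stage $j-1\ge1$ is on during $[(j-1)\tau,m]$. By tracking and
\eqref{eq:m},
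\[
 F_{j-1}-S_j\ge(1-m-3m\lambda)v_{j-1}>bv_{j-1}\qquad\text{on }[j\tau,m],
\]
so stage $j$ is on there. Hence $V_K=1$ on $[K\tau,m]$, and
$a=\int_0^LV_K\,ds$ lies in $[m/2,L]$. By \eqref{eq:clock},
$0.9a\le c_k(L)\le a+m/40$. Therefore $c(L)\in\mathcal Y$.

\medskip\noindent\textbf{Step 3: the pulse ends.}
On $[\tau,s_-]$ we have $V_1=v_1$ and $V_2\ge\alpha v_1$. Since $e^{2-L}=m$, on
$[L-1,s_-]$ we obtain
\begin{equation}\label{eq:F1}
 S_2\ge(\alpha-m)v_1,\qquad F_1\le(1+m)v_1.
\end{equation}
Thus $F_1-S_2<bv_1$, so stage $2$ is off and $V_2=\alpha v_1$. Once
$V_j\le\alpha v_1$ has held for time $\tau$, tracking gives
\begin{equation}\label{eq:Fj}
 F_j\le(\alpha+m)v_1<bv_j.
\end{equation}
If $j<K$, stage $j+1$ is then off and $V_{j+1}\le\alpha v_1$. Since $K\tau<1$,
all stages $j\ge2$ are off and satisfy \eqref{eq:Fj} on $[L,s_-]$. In
particular $V_K\le v_1$ there, and (P) shows that $s_-<\infty$. The switching
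inequalities of all stages are strict at $s_-$, so $V_K\le v_1$ holds a little
longer. By (P), the gate turns off at $s_-$.

\medskip\noindent\textbf{Step 4: the chain recovers.}
Let $s_+\in(s_-,\infty]$ be the first later time at which the gate or a stage
$j\ge2$ reaches its switching threshold. On $(s_-,s_+)$ only two policies can
occur. One has stage $1$ off and value zero. The other has stage $1$ on, with
$V_j=\alpha^{j-1}v_1$ for $j\ge1$ and $V_0=\alpha^Kv_1\le mv_1$. So the upper
bounds in \eqref{eq:F1} and \eqref{eq:Fj} persist, as do the bounds
$S_j\le v_j$. In particular, no stage $j\ge3$ reaches its threshold at $s_+$.

Between $s_-+\tau$ and $s_+$, tracking gives $F_0\le2mv_1<\theta v_1$. Hence
stage $1$ is off and $V=0$ there. Until $s_-+2\tau$ we have
$S_2\ge(\alpha-2m)v_1$, and so $F_1-S_2\le(1-\alpha+3m)v_1<bv_1$. After that
time, $F_1\le mv_1<bv_1$. Thus stage $2$ does not reach its threshold at $s_+$
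either.

The clock input is at most $v_1$ on $[L,s_+)$. It follows that $s_+$ is finite
and is the upward crossing in (P). Moreover,
\[
 S_j(s_+)\le v_je^{-(s_+-s_--\tau)}\le v_je^{1-1/r}<mv_j.
\]
Hence $x(s_+)\in O$. We have $u<\vartheta$ just before $s_+$, and
$u>\vartheta$ just after it by Step~1. Lemma~\ref{lem:return} applies. \qed

\end{document}
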